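# Exact LP Gaps and Approximation Thresholds for Overlay Optimization with Proportional Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An overlay optimization problem asks for a base solution and for $K$ overlay solutions contained in it. For proportional costs and exactly solved subproblems, Balakrishnan, Magnanti, and Mirchandani bounded the error of a simple heuristic, and of the LP relaxation, by $4/3$ for one overlay and by $1+K/(2\sqrt K+1)$ for $K$ commodities. We show that neither bound can be improved in the general model. For every $K$ and every vector of cost ratios we determine the worst-case LP gap exactly. It is approached even when all subproblems are shortest path problems in one acyclic network with commodity-specific arcs. For fixed $K$ and rational ratios, beating the same bound is NP-hard when the subproblems are shortest path problems in labeled networks.

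We then consider undirected uncapacitated network design with unit demands, in which every routing cost is $r-1$ times the fixed cost. For each fixed rational $r>1$, with the number of commodities unrestricted, the LP gap and the approximation threshold are both exactly $r/(r-1)$. Thus, unless P = NP, no polynomial algorithm has a better constant guarantee than routing every commodity on a shortest path. For directed networks that must be strongly connected, we determine the worst-case LP gap for $K$ commodities to within an additive $1/3$.

## Introduction

Many planning problems combine a decision about which facilities to install with decisions about how to use or upgrade them. In a transportation network, for example, the planner pays once to build each road and pays again for every shipment that travels on it. Both charges are often proportional to the length of the road. The two decisions may be easy to make separately and still be hard to make together.

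Balakrishnan, Magnanti, and Mirchandani [1994], whom we cite as BMM, studied such problems under the name *overlay optimization*. Their heuristic solves the subproblems independently, and their lower bound discards the constraints that link them. They showed that their analysis of the heuristic is tight. This leaves open whether another algorithm, or the linear program that keeps the linking constraints, has a better guarantee. With exact subproblem formulations, their best proportional cost example has an LP gap of about $1.146$, against a bound of $4/3$. They also asked whether nonzero Lagrange multipliers on the linking constraints would improve the ratios. This paper gives matching lower bounds, for the general model and for undirected network design with a fixed cost ratio.

## 1. Problem definition and overview

Let $a\ge0$ be a vector of activity costs, and let $\beta_1,\dots,\beta_K$ be positive numbers. We write $r_k=1+\beta_k$ for the ratio of total to base cost in overlay $k$.

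**Problem [P]**

$$Z^*=\min\Big\{\,ax+\sum_{k=1}^K\beta_k\,ay^k\ :\ x\in X,\quad y^k\in Y^k\text{ and }y^k\le x\text{ for all }k\Big\}.$$

Here $X$ and $Y^k$ are nonempty sets of zero-one vectors with $X\subseteq Y^k$. We take them to be closed upward, so that adding activities preserves feasibility. This gives BMM's feasible completion property with multiplier 1. Costs are **uniform** if all the $\beta_k$ have a common value $\beta=r-1$.

The relaxation **[LP]** replaces $X$ and every $Y^k$ by their convex hulls. Its value $Z^{LP}$ is the best bound obtainable by dualizing the constraints $y^k\le x$ (Geoffrion [1974]). Let $T=\min_{x\in X}ax$ and $S_k=\min_{y\in Y^k}ay$. Zero multipliers give

$$Z^0=T+\sum_k\beta_kS_k\ \le\ Z^{LP}\ \le\ Z^*.\tag{1.1}$$

The **LP gap** of a class of instances is the supremum of $Z^*/Z^{LP}$. The class has **approximation threshold** $\alpha$ if a polynomial algorithm achieves the ratio $\alpha$ and, for every constant $\alpha'<\alpha$, it is NP-hard to estimate $Z^*$ within a factor $\alpha'$. In that case no lower bound computable in polynomial time has a worst-case gap below $\alpha$, unless P = NP.

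Section 2 treats the general model. It shows that the LP gap (Theorems 1 and 2) and the approximation threshold (Theorem 3) both equal

$$\Phi(\beta_1,\dots,\beta_K)=\max_{J\subseteq\{1,\dots,K\}}\ \frac{1+\sum_{k\in J}\beta_k}{1+\sum_{k\in J}\beta_k^2/r_k}.\tag{1.2}$$

The threshold result assumes fixed $K$, rational ratios and polynomially solvable subproblems. The largest value of $\Phi$ is BMM's bound $1+K/(2\sqrt K+1)$. Since zero multipliers already certify the ratio $\Phi$, no choice of multipliers improves the worst case.

Section 3 treats the uncapacitated network design problem. With uniform costs, $\Phi$ increases to $r/(r-1)$ as $K$ grows. Theorem 4 shows that this limit is the exact LP gap and approximation threshold on ordinary undirected networks. For example, when fixed and routing costs are equal, the factor 2 obtained from shortest paths is best possible. Theorem 5 shows that BMM's bound for $K$ commodities is correct to within $1/3$ on directed networks.

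Proportional cost network design (see Magnanti and Wong [1984]) is a special case of uniform buy-at-bulk network design. On undirected networks with $n$ nodes, $O(\log n)$ approximations follow from Mansour and Peleg [1994], or from Awerbuch and Azar [1997] together with Fakcharoenphol, Rao, and Talwar [2004]. The closest earlier lower bound is that of Andrews [2004], who proved hardness $\Omega(\log^{1/4-\epsilon}n)$ for uniform buy-at-bulk unless NP has randomized quasi-polynomial algorithms. His cost function varies with the size of the instance. We know of no earlier result that determines the threshold for any fixed $r$. Gholami and Hajiaghayi [2026] determine the order of the LP gap when fixed and routing costs are unrelated. For a fixed number $K$ of commodities, each confined to its own subnetwork, Wu et al. [2019] prove hardness $K-\epsilon$. Their model has no routing costs and no base solution that serves every commodity.

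We borrow several ideas. Our undirected network follows the design of Andrews: shared edges are joined by cheap connectors, and random copies remove short cycles. Dinitz, Kortsarz, and Raz [2016] also use large girth to control unintended paths. Proof systems in which no two of many provers agree are due to Feige [1998], and smooth label cover is due to Khot [2002]. The work needed here is to make every loss in the reduction arbitrarily small, to do so deterministically, and to accommodate the spanning requirement. Our directed example adapts the grid that Saks, Samorodnitsky, and Zosin [2004] used for multicuts. Large gaps for directed Steiner forest are well known (Dodis and Khanna [1999]; Bodwin, Hoppenworth, and Trabelsi [2022]).

## 2. Exact Bounds for the General Overlay Model

### 2.1 The upper bound

We let each overlay choose for itself between BMM's two strategies. Start with an optimal base solution $x^0$. For each $k$, either set $y^k=x^0$, at extra cost $\beta_kT$, or take an optimal overlay solution and add it to the base, at extra cost at most $r_kS_k$. Choose the option with the smaller bound, and let $Z^H$ be the resulting cost.

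If $T=0$, then $Z^H=0$. Otherwise put $t_k=\min\{1,\ r_kS_k/(\beta_kT)\}$. Then

$$Z^H\le T\Big(1+\sum_k\beta_kt_k\Big)\qquad\text{and}\qquad Z^0\ge T\Big(1+\sum_k\frac{\beta_k^2}{r_k}\,t_k\Big).$$

A ratio of positive affine functions on the unit cube is largest at a vertex, so $Z^H\le\Phi Z^0$.

If $J$ has $j$ members and their ratios all equal $\beta$, the fraction in (1.2) is

$$1+\frac{j\beta}{1+\beta+j\beta^2}.\tag{2.1}$$

This expression increases with $j$ and tends to $r/(r-1)$. For given $j$ it is largest at $\beta=1/\sqrt j$, where it equals $1+j/(2\sqrt j+1)$. Finally, $\beta^2/(1+\beta)$ is convex, so replacing the ratios in $J$ by their average cannot decrease the fraction. We have shown the following.

**Theorem 1:**

> Every instance of [P] satisfies $Z^*\le Z^H\le\Phi Z^0\le\Phi Z^{LP}$, and
> $$\Phi\le1+\frac K{2\sqrt K+1},$$
> with equality when every $\beta_k$ is $1/\sqrt K$. For uniform costs, $\Phi$ is (2.1) with $j=K$.

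For uniform costs this is BMM's bound. For commodity-dependent ratios it replaces the slightly larger recursive bound of their Theorem 5.

### 2.2 A worst-case example for the LP relaxation

Let $J$ attain the maximum in (1.2). We may assume that the $\beta_k$ are rational, because multiplying them by factors near 1 changes $Z^*$, $Z^{LP}$ and $\Phi$ by factors near 1. Choose positive integers $p$ and $q_k$ with $p/q_k=\beta_k/r_k$ for $k\in J$. Note that $q_k>p$. Let $n$ be a large common multiple of these integers.

The network has a source $s$, a sink $t$, and a **site** $(\tau,z)$ for every $\tau\in\{0,\dots,n-1\}$ and $z\in(\mathbb Z/n\mathbb Z)^J$. Each site is an arc of cost 1 with its own two end nodes. All other arcs are **connectors** of cost 0. A connector between two sites runs from the head of the first to the tail of the second.

- *Public* connectors run from $(\tau,z)$ to $(\tau+p,z)$, from $s$ to the sites with $\tau<p$, and from the sites with $\tau\ge n-p$ to $t$.
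- For $k\in J$, the *private* connectors of $k$ run from $(\tau,z)$ to $(\tau+q_k,z+e_k)$, from $s$ to the sites with $\tau<q_k$, and from the sites with $\tau\ge n-q_k$ to $t$. Here $e_k$ is the $k$th unit vector.
- For $k\notin J$, there is one private connector, from $s$ to $t$.

The activities are the arcs. A base solution must contain an $s$-$t$ path whose connectors are all public. Overlay $k$ must contain an $s$-$t$ path whose connectors are public or private to $k$. The network is acyclic, $X\subseteq Y^k$, and $T=n/p$.

**The LP solution.** The $p\,n^{|J|}$ public paths partition the sites. For $k\in J$, so do the $q_kn^{|J|}$ paths that use only private connectors of $k$, and each of these contains $n/q_k$ sites. Let $y^k$ be the average of these private paths. For $k\notin J$, let $y^k$ be the direct connector. Set $x=1$ on connectors and $x=1/(p\,n^{|J|})$ on sites. Since $q_k>p$, this solution is feasible, and so

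$$Z^{LP}\le T\Big(1+\sum_{k\in J}\beta_k^2/r_k\Big).\tag{2.2}$$

**Integer solutions.** Take a public path $Q$ in $x$ and a path $P_k$ in $y^k$ for each $k\in J$. Call a site of $P_k$ *fast* if $P_k$ proceeds from it to another site along a private connector. Call it *slow* if $P_k$ proceeds to another site along a public connector. Suppose $P_k$ has $f_k$ fast sites and $g_k$ slow sites. Following the coordinate $\tau$ along $P_k$ gives

$$q_kf_k+pg_k\ge n-2q_k.$$

The fast sites of $P_k$ have distinct values of $z_k$, whereas $z_k$ is constant along each of the other chosen paths. There are at most $K$ other paths, so at least $f_k-K$ fast sites lie on $P_k$ alone. Using $r_k=\beta_kq_k/p$, we find that the solution costs at least

$$T+\sum_{k\in J}\big(f_k-K+\beta_k(f_k+g_k)\big)\ \ge\ T-K^2+\sum_{k\in J}\frac{\beta_k}{p}(q_kf_k+pg_k).$$

Therefore

$$Z^*\ge T\Big(1+\sum_{k\in J}\beta_k\Big)-O(1)\qquad\text{as }n\to\infty.\tag{2.3}$$

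Inequalities (2.2) and (2.3), with Theorem 1, establish our first lower bound.

**Theorem 2:**

> For every $K$ and all positive $\beta_1,\dots,\beta_K$, the LP gap of [P] is exactly $\Phi$. This remains true when all subproblems are $s$-$t$ shortest path problems in one acyclic network, with each overlay allowed to use the base arcs and some additional arcs of cost zero. In particular, the bounds $4/3$ and $1+K/(2\sqrt K+1)$ are tight.

#### 2.2.1 Inexact subproblem formulations

Theorem 2 of BMM concerns one overlay whose base and overlay formulations have gaps at most $\theta_B\ge1$ and $\theta_O\ge1$. With $\theta=\theta_O/\theta_B$, its bound is $4\theta_B/(4-\theta)$ for $\theta\le2$ and $\theta_O$ for $\theta>2$. Our example shows that this bound is tight for all $\theta_B$ and $\theta_O$.

Take $K=1$, and relax $X$ to the points $x$ of the unit cube for which $\theta_Bx$ dominates a point of $\operatorname{conv}X$. This formulation is valid and has gap at most $\theta_B$. Relax $Y^1$ in the same way, using $\theta_O$. In the LP solution above, divide the site values of $x$ by $\theta_B$ and divide $y^1$ by $\theta_O$. The linking constraints hold whenever $\beta/r\le\theta$, and the ratio of (2.3) to the new LP cost tends to

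$$\frac{\theta_O\,r^2}{\theta r+(r-1)^2}.$$

If $\theta<2$, let $r$ tend to $2/(2-\theta)$. Then $\beta/r$ tends to $\theta/2$ and the ratio tends to $4\theta_B/(4-\theta)$. If $\theta\ge2$, let $r$ tend to infinity, and the ratio tends to $\theta_O$.

### 2.3 Hardness of approximation

#### 2.3.1 Label cover

A **label cover** instance consists of a bipartite graph with sides $U$ and $V$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling of $U$ by $\Sigma$ and of $V$ by $\Sigma'$ satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem (Arora et al. [1998]) and parallel repetition (Raz [1998]), in the regular form given by Feige [1998].

> For every $\delta>0$ it is NP-hard to distinguish *yes* instances, in which some labeling satisfies all edges, from *no* instances, in which every labeling satisfies at most a fraction $\delta$ of them. All nodes on the same side may be assumed to have the same degree, with degrees and label sets bounded in terms of $\delta$ alone.

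An **$M$-cell** is an ordered list of $M$ edges, not necessarily distinct, with a common end in $V$. Consider a no instance and two labelings $A,A'$ of $U$. If $e=(u,v)$ and $e'=(u',v)$ occupy two given positions of a uniformly random cell, then

$$\Pr\big[\pi_e(A(u))=\pi_{e'}(A'(u'))\big]\le\delta.\tag{2.4}$$

To see this, give each $v$ the label $\pi_{e'}(A'(u'))$ for a random edge $e'$ at $v$. The left side of (2.4) is the expected fraction of edges that $A$ and these labels satisfy.

#### 2.3.2 The reduction

A **labeled network** is an acyclic $s$-$t$ network in which some arcs carry activities, and no activity occurs twice on one path. Its solutions are the sets of activities that include those of some $s$-$t$ path. Optimizing over them is a shortest path problem, and network flows give a compact description of their convex hull.

Fix $K$ and rational ratios, and let $J$ attain the maximum in (1.2). Choose a positive integer $p_0$ such that $p_k=p_0\beta_k/r_k$ is an integer for each $k\in J$. Put $p_k=0$ for the other overlays.

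Given a label cover instance, let $C$ be its set of $(K+1)$-cells $c=(e_0,\dots,e_K)$. The activities, each of cost 1, are the triples $(c,b,j)$ with $c\in C$, $b\in\Sigma'$ and $1\le j\le p_0$.

For $i=0,\dots,K$, the network $N_i$ has one stage for each $u\in U$, and the stages are placed in series. Stage $u$ has one parallel branch for each $\sigma\in\Sigma$. This branch is a path carrying the activities $(c,\pi_{e_i}(\sigma),j)$ for all $j\le p_i$ and all cells $c$ whose edge $e_i$ is incident to $u$. Paths through $N_i$ thus correspond to labelings of $U$, and each carries $p_i|C|$ distinct activities.

The base network is $N_0$, so $T=p_0|C|$. The network for overlay $k$ consists of $N_0$ and $N_k$ in parallel. Hence $X\subseteq Y^k$.

In a yes instance, use the satisfying labeling in every $N_i$. All activities chosen in $N_k$ are also chosen in $N_0$, and therefore

$$Z^*\le T\Big(1+\sum_{k\in J}\beta_k^2/r_k\Big).$$

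In a no instance, (2.4) shows that paths from two different networks $N_i$ share at most $\delta T$ activities. The base contains a path of $N_0$. If overlay $k\in J$ contains a path of $N_0$, it pays at least $\beta_kT$. Otherwise it contains a path of $N_k$, whose base and overlay costs total $r_kp_k|C|=\beta_kT$. Subtracting the pairwise overlaps gives

$$Z^*\ge T\Big(1+\sum_{k\in J}\beta_k-\tbinom{K+1}2\delta\Big).$$

Since $\delta$ is arbitrary, we obtain the next theorem.

**Theorem 3:**

> Fix $K$ and positive rational $\beta_1,\dots,\beta_K$. For instances of [P] whose subproblems are given by labeled networks, the approximation threshold is exactly $\Phi$. In particular, the threshold is $4/3$ for one overlay with $r=2$.

## 3. Lower Bounds for Uncapacitated Network Design

In the uncapacitated network design (UND) problem, the activities are the edges of a network, and $a_e$ is the length of edge $e$. Commodity $k$ sends one unit from $O(k)$ to $D(k)$, so $Y^k$ consists of the edge sets that contain an $O(k)$-$D(k)$ path. Costs are uniform throughout this section. A solution pays the total length of its design, plus $\beta$ times the total length of its routes.

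In the **connected** model, $X$ consists of the connected spanning subgraphs. In the **unrestricted** model, the design need only join each origin to its destination. Networks are undirected until Section 3.6.

Routing every commodity on a shortest path costs at most $r\sum_kS_k$. In the connected model we also add a minimum spanning tree. By (1.1), in both models the resulting solution costs at most

$$\frac r{r-1}\,Z^{LP}.\tag{3.1}$$

A matching example has to meet three conditions. Its fractional routes must be nearly shortest and have almost no fixed cost. Its integer routes must be unable to share edges, although every edge is open to every commodity. It must also have a spanning tree of negligible cost.

### 3.1 Choice systems

A **choice system** has a set $W$ of agents, a set $\Sigma$ of options, and a set of items. Each pair $(w,\sigma)\in W\times\Sigma$ has a list $\Lambda(w,\sigma)$ of $\ell\ge1$ distinct items. The system has **degree at most $\Delta$** if $|\Sigma|\ell\le\Delta$ and every item lies in the lists of at most $\Delta$ pairs. We assume that $\Delta\ge2$.

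A **strategy** $p$ gives each agent $w$ a probability distribution $(p_{w\sigma})$ on $\Sigma$. It is *pure* if all its probabilities are 0 or 1. Define

$$\operatorname{cov}(p)=\frac1{|W|\ell}\sum_i\ \max_{(w,\sigma):\,i\in\Lambda(w,\sigma)}p_{w\sigma},$$

$$\operatorname{col}(p)=\frac1{|W|\ell}\sum_{\{(w,\sigma),(w',\sigma')\}}p_{w\sigma}\,p_{w'\sigma'}\,\big|\Lambda(w,\sigma)\cap\Lambda(w',\sigma')\big|.$$

The first sum runs over the items that lie in some list. The second runs over unordered pairs of distinct elements of $W\times\Sigma$, including those with $w=w'$. The first quantity measures the fractional cost of covering the chosen lists, and the second measures collisions between lists. We call the system **$\eta$-separated** if $\operatorname{col}(p)\le\eta$ for every strategy $p$.

Sections 3.2 to 3.4 prove the following lemma.

**Lemma 1:**

> Fix $\beta>0$, $\eta\in(0,1)$ and $\Delta$. Every choice system of degree at most $\Delta$ yields an undirected UND instance and a number $B>0$ with the following properties, in both the connected and the unrestricted model.
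>
> (a) Every strategy $p$ gives $Z^{LP}\le(\beta+2\operatorname{cov}(p)+8\eta)B$. If $p$ is pure, the same bound holds for $Z^*$.
>
> (b) If the system is $\eta$-separated, then $Z^*\ge(1+\beta-4\eta)B$.
>
> For rational $\beta$ and $\eta$, the construction takes deterministic polynomial time.

We choose parameters in the following order:

$$\xi=\frac\eta{\Delta^2},\qquad\varepsilon=\frac\eta{r\Delta},\qquad R=\Big\lceil\max\Big\{\frac1{\xi^2},\frac r{\beta\varepsilon}\Big\}\Big\rceil,\qquad L=\ell R,$$

$$h=\Big\lceil\frac{2rL}{\beta\varepsilon}\Big\rceil,\qquad\gamma=2h+2,\qquad C_0=(\Delta+3)^{2h+1}.$$

All of them are bounded in terms of $\beta$, $\eta$ and $\Delta$. Note that $\xi\le1/4$, $\varepsilon\le1/2$ and $h\ge2L$.

### 3.2 Removing short cycles

We replace each agent and each item by many copies, matched by a fixed family of permutations. A word in permutations and their inverses is *reduced* if no letter stands next to its formal inverse.

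**Lemma 2:**

> For every sufficiently large $m$ there are permutations $\psi_{c,j}$ of $\{1,\dots,m\}$, for $1\le c\le2\Delta$ and $1\le j\le R$, with two properties.
>
> (i) For all $c\ne c'$ and all subsets $A,A'$,
> $$\sum_{j=1}^R|\psi_{c,j}(A)\cap\psi_{c',j}(A')|\le\frac{R|A||A'|}m+\xi Rm.$$
>
> (ii) At most $\xi m$ points are fixed by some nonempty reduced word of length at most $\gamma$.

*Proof.* Choose the permutations independently and uniformly. For fixed $c,c',A,A'$, the $R$ terms in (i) are independent hypergeometric variables with mean $|A||A'|/m$. By the inequality of Hoeffding [1963] for sampling without replacement, each centered term has moment generating function at most $e^{\lambda^2m/8}$. Hence (i) fails with probability at most $e^{-2\xi^2Rm}\le e^{-2m}$. There are at most $4\Delta^24^m$ choices of $c,c',A,A'$, so (i) holds with probability tending to 1.

For (ii), fix a reduced word and a starting point, and reveal the trajectory one step at a time. Until a point repeats, every step asks for a value that has not yet been revealed, because the word is reduced. Such a step reaches an earlier point with probability at most $\gamma/(m-\gamma)$. The word therefore fixes the starting point with probability at most $\gamma^2/(m-\gamma)$. The number of words does not depend on $m$, so the expected number of points counted in (ii) is bounded. Markov's inequality completes the proof. ∎

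Fix such a family with $m\ge2C_0/\eta$. Its size is a constant, so exhaustive search finds it. Call a point **good** if no word in (ii) fixes it, and let $m'\ge m/2$ be the number of good points.

An **incidence** is a triple $(w,\sigma,i)$ with $i\in\Lambda(w,\sigma)$. Color the incidences greedily with $2\Delta$ colors, so that incidences with a common agent or a common item receive different colors.

The **commodities** are the pairs $(w,z)$ with $z$ good. Thus $K=|W|m'$, and we set $B=KL$. Under option $\sigma$, commodity $(w,z)$ lists the $L$ **facilities**

$$\big(i,\ j,\ \psi_{c,j}(z)\big),\qquad i\in\Lambda(w,\sigma),\quad1\le j\le R,$$

where $c$ is the color of $(w,\sigma,i)$. Let $\Gamma$ be the bipartite multigraph that joins each commodity to each entry of each of its lists.

**The graph $\Gamma$ has no cycle of length at most $\gamma$.** Every edge of $\Gamma$ carries an index $(c,j)$, and distinct edges at the same node carry distinct indices. Reading a cycle from one of its commodities $(w,z)$ therefore gives a nonempty reduced word that fixes $z$. Since $z$ is good, the cycle is longer than $\gamma$. In particular $\Gamma$ has no parallel edges, so the lists of one commodity are pairwise disjoint.

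**Separation is preserved.** Suppose that the system is $\eta$-separated and that each commodity selects one option. Let $A_{w\sigma}$ be the set of $z$ for which $(w,z)$ selects $\sigma$, and put $p_{w\sigma}=|A_{w\sigma}|/m'$.

Count the triples consisting of a facility and an unordered pair of commodities that both select it. Each such triple arises from two distinct incidences $(w,\sigma,i)$ and $(w',\sigma',i)$ with the same item. By Lemma 2(i), these two incidences contribute at most $Rm(p_{w\sigma}p_{w'\sigma'}+\xi)$ triples. There are at most $|W|\Delta^2$ pairs of incidences with a common item. The number of triples is therefore at most

$$Rm\,|W|\,(\eta\ell+\xi\Delta^2)\le2\eta\,Rm|W|\ell\le4\eta B.$$

The selected lists have $B$ entries in total, so

$$\text{the selected lists contain at least }(1-4\eta)B\text{ distinct facilities.}\tag{3.2}$$

### 3.3 The network and its fractional solutions

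Represent each listed facility by an edge of length 1 with its own two end nodes. Give each commodity $k$ two new nodes $O(k)$ and $D(k)$. For each option, string the $L$ facilities of its list into an $O(k)$-$D(k)$ path by adding $L+1$ **connectors** of length $\varepsilon$. We call this a **canonical path** of $k$. It has $2L+1$ edges and length between $L$ and $(1+2\varepsilon)L\le2L$.

The canonical paths of $k$ are internally disjoint. Let $\Theta_k$ be their union, and let $G_0$ be the union of all the $\Theta_k$. The graph $G_0$ has at most $2\Delta B$ connectors, at most $4\Delta B$ nodes, and maximum degree at most $\Delta+1$.

To obtain a cheap spanning tree we add further edges of length $\varepsilon$, called **links**. The links always form node-disjoint paths that cover all the nodes. Initially each node is a path by itself. As long as two different link paths have ends that are more than $2h$ edges apart in the current graph, join those ends by a link. Let $G$ be the final graph.

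The graph $G$ is connected, since nodes in different components are infinitely far apart. Its degrees are at most $\Delta+3$, so at most $C_0$ nodes lie within $2h$ edges of any given node. Consequently at most $C_0$ link paths remain. They extend to a spanning tree of length at most

$$4\Delta B\varepsilon+C_0\le5\eta B,$$

where we have used $B\ge m/2\ge C_0/\eta$.

Now let $p$ be a strategy. Commodity $(w,z)$ sends $p_{w\sigma}$ units along its canonical path for option $\sigma$. Set $x=1$ on the spanning tree and on all connectors. On any other facility $(i,j,z')$, set

$$x=\max\{p_{w\sigma}:i\in\Lambda(w,\sigma)\}.$$

Set $x=0$ on all remaining edges. This solution is feasible for [LP] in both models, and it is integral when $p$ is pure. Its costs are bounded as follows.

| Component | Upper bound on cost |
|---|---|
| Spanning tree | $5\eta B$ |
| Connectors | $2\Delta B\varepsilon\le2\eta B$ |
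| Facilities | $Rm\,\lvert W\rvert\,\ell\operatorname{cov}(p)\le2\operatorname{cov}(p)B$ |
| Routing | $\beta(1+2\varepsilon)B\le(\beta+\eta)B$ |

Adding these bounds proves Lemma 1(a).

### 3.4 Optimal routes are canonical

It suffices to prove Lemma 1(b) for the unrestricted model, whose optimal value is no larger than that of the connected model. Take an optimal solution in which all routes are simple paths, and let $P$ be the route of commodity $k$.

**Step 1: $P$ has at most $h$ edges.** Buying a canonical path and moving $k$ onto it costs at most $2rL$. By optimality, the routing cost of $P$ is at most $2rL$. Every edge has length at least $\varepsilon$, so $P$ has at most $2rL/(\beta\varepsilon)\le h$ edges.

**Step 2: $P$ contains no link.** Otherwise $P$ and a canonical path of $k$ together contain a cycle through a link, with at most $h+2L+1\le2h+1$ edges. Consider the link on this cycle that was added last. Its ends were at most $2h$ edges apart when it was added, which contradicts the construction.

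For any commodity $k'$, define an **excursion** from $\Theta_{k'}$ to be a path in $G_0$ between two distinct nodes of $\Theta_{k'}$ that uses no edge and no other node of $\Theta_{k'}$.

**Step 3: An excursion with at most $h$ edges joins the two ends of one facility.** All edges of $G_0$ at $O(k')$ and $D(k')$ belong to $\Theta_{k'}$. The excursion therefore runs from an end of a facility $I$ to an end of a facility $I'$, both listed by $k'$.

Map each end of a facility to that facility, and each origin or destination to its commodity. A connector then becomes a walk in $\Gamma$ with at most two edges, whose only commodity node is the owner of the connector. The excursion becomes a walk from $I$ to $I'$ that avoids $k'$ and has at most $2h$ edges. If $I\ne I'$, then adding the two edges to $k'$ gives a cycle of length at most $\gamma$. Section 3.2 excludes this.

**Step 4: A cycle of $G_0$ with at most $h$ edges has at least $2L+2$ connectors.** The facilities form a matching, so the cycle contains a connector of some commodity $k'$. By Step 3, we can replace each of its excursions from $\Theta_{k'}$ by a facility. The result is a closed walk in $\Theta_{k'}$ that repeats no node.

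This walk has at least three nodes, because the ends of a connector are not the ends of one facility. It is therefore a cycle of $\Theta_{k'}$, that is, a union of two canonical paths. Its $2L+2$ connectors all belong to the original cycle.

**Step 5: $P$ is canonical.** Suppose $P$ contains an excursion from $\Theta_k$. By Step 3 the excursion forms a cycle with one facility. This cycle has at most $h$ edges, because the first and last edges of $P$ are not in the excursion. By Step 4 the excursion has length more than $2L\varepsilon\ge2r/\beta$.

Buying the facility and using it in place of the excursion changes the cost by less than $1+\beta-2r<0$. This contradicts optimality. Hence $P$ lies in $\Theta_k$, and every simple $O(k)$-$D(k)$ path in $\Theta_k$ is canonical.

The optimal solution thus selects one option for each commodity. Its routing cost is at least $\beta B$. By (3.2), its fixed cost is at least $(1-4\eta)B$. This completes the proof of Lemma 1. ∎

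### 3.5 The exact bound for undirected networks

Fix $\eta\in(0,1/4)$ and let $M=\lceil1/\eta\rceil$. We apply Lemma 1 to two choice systems.

#### 3.5.1 Worst-case example

Take $M$ agents and $D=M^2$ options. The items are the points of $\{1,\dots,D\}^M$, and $\Lambda(w,\sigma)$ consists of the points whose $w$th coordinate is $\sigma$. Thus $\ell=D^{M-1}$.

The uniform strategy has $\operatorname{cov}(p)=1/M\le\eta$. Lists of the same agent are disjoint, and lists of different agents share $\ell/D$ items. Every strategy therefore has $\operatorname{col}(p)=(M-1)/(2D)\le\eta$. Lemma 1 gives

$$\frac{Z^*}{Z^{LP}}\ge\frac{1+\beta-4\eta}{\beta+10\eta}.\tag{3.3}$$

#### 3.5.2 Hardness

Start with a label cover instance for $\delta=\eta/M$. We first make it smooth, in the sense of Khot [2002].

The new left nodes are the $M$-tuples $(u_1,\dots,u_M)$ of old left nodes, with labels in $\Sigma^M$. To form an edge at such a node, choose a position $j$ and an old edge $e=(u_j,v)$. The other end of the new edge is the tuple with $v$ in place of $u_j$. The map of the new edge applies $\pi_e$ in position $j$ and copies the labels in all other positions.

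The new instance is regular on each side, and its degrees and label sets are bounded. Yes instances remain satisfiable. No instances still have value at most $\delta$, because fixing $j$ and the nodes in the other positions leaves a labeling of the old instance. Two distinct labels of a left node differ in some position, and their images can coincide only if $j$ is that position. In the notation of Section 2.3.1, now applied to the new instance, a random edge $e$ at any $u\in U$ therefore satisfies

$$\Pr[\pi_e(\sigma)=\pi_e(\sigma')]\le1/M\qquad\text{whenever }\sigma\ne\sigma'.\tag{3.4}$$

Let $C$ be the set of $M$-cells $c=(e_1,\dots,e_M)$ of the new instance. Define a choice system with agents $(j,u)$ for $1\le j\le M$ and $u\in U$, with options $\Sigma$, and with items $C\times\Sigma'$. Its lists are

$$\Lambda\big((j,u),\sigma\big)=\{(c,\pi_{e_j}(\sigma)):\ c\in C,\ e_j\text{ is incident to }u\}.$$

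By regularity all lists have the same length $\ell$, and $|W|\ell=M|C|$. The degree of the system is bounded in terms of $\eta$.

In a yes instance, let every agent $(j,u)$ choose the label of $u$ in a satisfying labeling. Exactly one item is used in each cell, so this pure strategy has $\operatorname{cov}(p)=1/M\le\eta$.

In a no instance, consider any strategy. For each $j$ it defines a random labeling of $U$. By (2.4), pairs of agents with different first indices contribute at most $\binom M2\delta|C|$ to the sum that defines $\operatorname{col}(p)$. Two lists with the same first index can meet only if they belong to the same agent. By (3.4), such pairs contribute at most $|C|/M$ for each of the $M$ indices. Hence

$$\operatorname{col}(p)\le\frac{M\delta}2+\frac1M\le\frac32\,\eta,$$

and the system is $2\eta$-separated.

Apply Lemma 1 with $2\eta$ in place of $\eta$. It shows that it is NP-hard to distinguish

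$$Z^*\le(\beta+18\eta)B\qquad\text{from}\qquad Z^*\ge(1+\beta-8\eta)B.\tag{3.5}$$

Letting $\eta$ tend to zero in (3.3) and (3.5), and comparing with (3.1), proves our main result.

**Theorem 4:**

> Fix $r>1$. Consider undirected UND problems with unit demands, uniform cost ratio $r$ and arbitrarily many commodities, in either the connected or the unrestricted model. The LP gap is exactly $r/(r-1)$. If $r$ is rational, the approximation threshold is also exactly $r/(r-1)$.

### 3.6 Directed networks

Theorem 4 lets $K$ grow while $r$ stays fixed. BMM's bound in terms of $K$ alone arises at $r=1+1/\sqrt K$. We now show that this bound is nearly exact for directed networks, where $X$ consists of the strongly connected spanning subgraphs. Theorem 1 applies to this model.

For each $z\in\{1,\dots,n\}^K$, create an arc $(z^-,z^+)$ of cost 1. For every $k$, add the following arcs of cost 0:

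- from $z^+$ to $(z+e_k)^-$ when $z_k<n$;
- from $O(k)$ to $z^-$ when $z_k=1$;
- from $z^+$ to $D(k)$ when $z_k=n$.

Finally add a *hub arc* $(u^-,u^+)$ of cost $rn/\beta$. Add arcs of cost 0 from every other node to $u^-$, and from $u^+$ to every other node. The hub arc is the only arc leaving $u^-$, so every design contains it. Together with the free arcs it forms a strongly connected spanning subgraph.

For the LP, buy this subgraph and set $x=n^{1-K}$ on the unit arcs. Spread commodity $k$ evenly over the $n^{K-1}$ grid lines parallel to axis $k$. This gives

$$Z^{LP}\le rn/\beta+n+\beta Kn.$$

In an integer solution, a commodity that uses the hub arc pays at least $rn$ for routing. Let $J$ be the set of the other commodities. The route of $k\in J$ is a grid path from $z_k=1$ to $z_k=n$, so it costs at least $\beta n$.

Consider the grid points on these routes, and take a spanning tree of each of their connected components. The tree that contains the route of $k$ has at least $n-1$ edges parallel to axis $k$. The routes therefore visit at least $|J|(n-1)$ distinct points. It follows that

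$$Z^*\ge rn/\beta+K(rn-1).$$

As $n\to\infty$, the ratio of these two bounds tends to $r(1+K\beta)/(r+\beta+K\beta^2)$. At $\beta=1/\sqrt K$ this equals $(\sqrt K+1)/2$. The upper bound of Theorem 1 exceeds that value by $(\sqrt K+1)/(4\sqrt K+2)\le1/3$.

**Theorem 5:**

> Consider directed UND problems with $K$ commodities, uniform costs and strongly connected spanning designs. The LP gap, taken over all cost ratios, lies between $(\sqrt K+1)/2$ and $1+K/(2\sqrt K+1)$. These two numbers differ by at most $1/3$.

## 4. Concluding Remarks

In the general overlay model with proportional costs, solving the subproblems separately is optimal in the worst case. Neither the full LP relaxation nor any choice of Lagrange multipliers improves on the bound $\Phi$, and no polynomial algorithm does so unless P = NP. On undirected networks, the same conclusions hold for shortest path routing whenever the cost ratio is fixed and the number of commodities is not.

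Better guarantees must therefore use further structure. Our single-overlay example has a path as its base solution, so it does not bear on BMM's conjecture about a path overlaid on a spanning tree. The instances behind Theorem 4 have very many commodities, and we have not determined the undirected gap for any given finite $K$. For directed networks, Theorem 5 leaves an interval of length at most $1/3$, and it concerns only the LP gap. It would be interesting to know whether either end of that interval is the true value.
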